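# Approximation in Contrastive Representation Learning via Step Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representation learning fits an inner product of two encoders to the pointwise mutual information (PMI) of two modalities. Li, Zhang, Ying and Zhou recently gave widths, depths and a representation dimension that suffice for ReLU encoders to reach excess risk $O(\epsilon)$ when the PMI is Hölder continuous. We give a short proof of this theorem with the same hypotheses and network sizes, quoting no neural network approximation theorem. One encoder indicates a grid cell, and the other reads a table of PMI values. Both use threshold units, which dominated convergence removes at no cost in the infimal risk. The risk itself is bounded using $\log z\le z-1$. The same tools prove their spectral-tail bound and their universal approximation theorem in a few lines each.

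## 1 Introduction

Contrastive representation learning (CRL) trains a score $s(x,y)=f(x)^\top g(y)$ to distinguish matched pairs from independent ones. Over all scores, the population risk is minimized by a multiple of the PMI [9]. The PMI rarely has finite rank, so the inner-product form incurs an approximation error.

Li, Zhang, Ying and Zhou [10] bound this error for unrestricted encoders and for deep neural networks (DNNs). We take their rate for DNN encoders [10, Theorem 5.4] as the main theorem. Their proof extends the PMI to a cube by McShane's theorem and expands it in products of hat functions. It realizes these products by approximate multiplication networks, and it passes from uniform error to risk by Hoeffding's lemma. The hardest step, approximating each slice of the PMI within the allowed size, is supplied by a theorem of Shen, Yang and Zhang [14]. This suggests a question:

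> Can the rate be proved directly, by writing down the two encoders?

We show that it can. Our contributions are as follows.

- We prove the main theorem at full strength (Theorem 5.4). The networks are assembled from four explicit identities, (5)–(8), which also do the work of [14]. One encoder needs only two hidden layers.
- We bound the excess risk by a pointwise Taylor remainder (Lemma 3.1). This one inequality replaces three separate risk estimates [10, Lemmas B.1, C.3 and D.2].
- We recover the other two general approximation theorems of [10]: the spectral-tail bound, with a smaller constant (Theorem 4.1), and universality (Theorem 5.2).

We do not revisit the latent-class and calibration results of [10], or their auxiliary Theorem D.6 on other choices of exponents.

## 2 Related Work

The closest work is [10]. The three theorems below are theirs, and our factorization is a piecewise constant version of their hat-function expansion. Inner products of networks were studied earlier by Okuno, Hada and Shimodaira [13] and, using partitions of the input space, by Altabaa and Lafferty [1]. Zhao and Li [20] analyze spectral truncation for dual encoders under squared loss.

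Linearizing the logarithm is the standard passage from the Donsker–Varadhan bound to that of Nguyen, Wainwright and Jordan [12]; see [2]. Sreekumar and Goldfeld [17] study network approximation for both bounds. A Bregman form of the excess risk is used for the sigmoid contrastive loss in [5].

Packing many table entries into one weight is the bit-extraction idea of Bartlett, Maiorov and Meir [3]. It was developed for approximation in [19, 14, 15] and for memorization in [18]. Versions with floor or threshold units appear in [16, 8]. Extracting several bits per layer is also known [6, 15, 11]. Replacing a threshold by a steep ramp is folklore, and [14] already neglects thin transition regions when the error is measured in $L^p$.

Nagler [11] recently simplified the standard components of these constructions while proving a sharper uniform approximation theorem. That route still uses efficient piecewise linear interpolation, an encoding of differences along a flattened grid, and median smoothing at cell boundaries. Our proof needs none of these steps, for reasons given after Theorem 5.4.

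## 3 Problem Formulation

**Notations.** Let $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$. The joint law $P$ of $(x,y)$ has density or mass function $p$, with marginals $p_{\mathcal X}$ and $p_{\mathcal Y}$. Put
$$Q=P_{\mathcal X}\otimes P_{\mathcal Y},\qquad r(x,y)=\frac{p(x,y)}{p_{\mathcal X}(x)p_{\mathcal Y}(y)},$$
so that $dP=r\,dQ$. We write $\mathbb I$ for indicators and $\{t\}=t-\lfloor t\rfloor$ for the fractional part, taken coordinatewise on vectors. A *box* is a product of bounded intervals $[a_j,b_j)$. The *$n$-cells* of $[0,1)^d$ are the $n^d$ boxes of side $1/n$ that partition it. The symbols $\lesssim$ and $\asymp$ hide positive constant factors.

**Population Target as PMI.** At temperature $\tau>0$, the contrastive risk is
$$\mathcal L(s)=\mathbb E_{(x,y)\sim P}\Big[\tau\log\mathbb E_{y'\sim P_{\mathcal Y}}\,e^{(s(x,y')-s(x,y))/\tau}\Big].$$
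The PMI is $\log r$. As in [10], set $s^*=\tau\log r$ and $\mathcal L^*=\mathcal L(s^*)$. Since $\mathbb E_{y'}r(x,y')=1$ for almost every $x$, we have $\mathcal L^*=-\tau\,\mathbb E_P\log r$.

**Approximation Error.** The approximation error of a class of scores is the infimum of $\mathcal L(s)-\mathcal L^*$ over that class. All our bounds on it come from the next lemma, proved in Appendix A.

**Lemma 3.1.** *Suppose $\log r\in L_1(P)$. For bounded measurable $u$, put*
$$\Phi(u)=\mathbb E_Q e^{u}-1-\mathbb E_P[u-\log r].$$
*Then every bounded measurable score $s$ satisfies*
$$\mathcal L(s)-\mathcal L^*\le\tau\,\Phi(s/\tau).\tag{1}$$
*If moreover $r>0$ holds $Q$-almost everywhere, then*
$$\mathcal L(s)-\mathcal L^*\le\frac1{2\tau}\,\mathbb E_Q\big[\max(e^{s/\tau},r)\,(s-s^*)^2\big].\tag{2}$$

## 4 Approximation Analysis with Spectral Truncations

Let $\mathcal S_D$ consist of the scores $f(x)^\top g(y)$ with measurable $\mathbb R^D$-valued encoders. When $\log r\in L_2(Q)$, the formula
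$$(T\psi)(y)=\mathbb E_{x\sim P_{\mathcal X}}[\psi(x)\log r(x,y)]$$
defines a Hilbert–Schmidt operator $T:L_2(P_{\mathcal X})\to L_2(P_{\mathcal Y})$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T^*T$, with orthonormal eigenfunctions $\psi_i$, and put $\phi_i=\lambda_i^{-1/2}T\psi_i$. The truncated score is
$$s_D(x,y)=\tau\sum_{i\le D}\sqrt{\lambda_i}\,\psi_i(x)\phi_i(y)\in\mathcal S_D .$$
Terms beyond the rank of $T$ are read as zero.

**Theorem 4.1** ([10, Theorem 4.3]). *If $\log r\in L_2(Q)$, $r\le\alpha$ and $\|s_D\|_\infty\le B$, then*
$$\inf_{s\in\mathcal S_D}\mathcal L(s)-\mathcal L^*\le\frac\tau2\max(\alpha,e^{B/\tau})\sum_{i>D}\lambda_i .$$

The proof is in Appendix A. In [10] the PMI is assumed continuous on a compact domain, which implies $\log r\in L_2(Q)$. The constant obtained there is $\frac\tau2\alpha e^{2B/\tau}$.

## 5 Approximation Analysis with DNNs

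**Neural network space.** Let $\sigma(t)=\max(t,0)$. A ReLU network of depth $L$ and width $N$ has $L$ hidden layers of at most $N$ units, followed by a linear output map. Each unit applies $\sigma$ to an affine function of the preceding layer. As in [10], the weights are unrestricted.

Let $\mathcal F_{\mathtt S}(L_1,N_1,L_2,N_2,D)$ be the class of scores $f(x)^\top g(y)$, where $f$ and $g$ are ReLU networks with $D$ outputs, depths $L_1,L_2$ and widths $N_1,N_2$. This class increases with each of its five positive integer parameters. Indeed, one may append zero outputs, and a further layer can copy nonnegative activations.

**Universal approximation.** Integrability alone makes the approximation error tend to zero.

**Assumption 5.1.** $\mathbb E_P|\log r|<\infty$.

**Theorem 5.2** ([10, Theorem 5.2]). *Under Assumption 5.1, fix $L_1,L_2\ge2$ and $\epsilon>0$. For suitable $N_1,N_2,D$, some $s\in\mathcal F_{\mathtt S}(L_1,N_1,L_2,N_2,D)$ satisfies $\mathcal L(s)-\mathcal L^*\le\epsilon$.*

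The proof is in Appendix B.

**Approximation rates.** The main theorem concerns Hölder continuous targets.

**Assumption 5.3.** There are $R,B>0$ and $\beta\in(0,1]$ such that $\mathcal X\times\mathcal Y\subset[-R,R]^{d_1+d_2}$ and, for all $z,z'\in\mathcal X\times\mathcal Y$,
$$|s^*(z)|\le B,\qquad |s^*(z)-s^*(z')|\le B\|z-z'\|_\infty^\beta .$$

**Theorem 5.4** ([10, Theorem 5.4]). *Under Assumption 5.3, put $m=\min(d_1,d_2)$ and suppose that*
$$D\asymp\epsilon^{-\frac m{2\beta}},\qquad L_1\asymp\epsilon^{-\frac{d_1}{d_2}\frac m{8\beta}},\qquad N_1\asymp\epsilon^{-(4+\frac{d_1}{d_2})\frac m{8\beta}},$$
$$L_2\asymp\epsilon^{-\frac{d_2}{d_1}\frac m{8\beta}},\qquad N_2\asymp\epsilon^{-(4+\frac{d_2}{d_1})\frac m{8\beta}},$$
*with arbitrary fixed implied constants. Then, for all sufficiently small $\epsilon>0$,*
$$\inf_{s\in\mathcal F_{\mathtt S}(L_1,N_1,L_2,N_2,D)}\mathcal L(s)-\mathcal L^*\lesssim\epsilon .$$

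The proof is in Appendix C. For $d_1\le d_2$, we sample $s^*$ on a grid of mesh $k^{-4}$, where $k\asymp\epsilon^{-1/(8\beta)}$. The encoder $f$ indicates the cell of $x$. Each coordinate of $g$ reads a table of $q^4$ values, where $q=k^{d_2}$, using width and depth $O(q)$.

Two observations keep the construction short. First, the risk is continuous under bounded pointwise convergence. We may therefore compute with exact thresholds, and cell boundaries need no special treatment. Second, a layer of width $k$ reads a whole base-$k$ digit, and each table value needs only four such digits. We can therefore store the values themselves, with no compression and no extension of $s^*$ beyond its domain.

## 6 Conclusion

The general approximation theorems for inner-product CRL follow from a pointwise risk inequality, Parseval's identity and explicit networks for step functions. Our argument controls the risk of the ReLU scores, which is what these theorems assert. It does not control their uniform error or the size of their weights. A similarly short construction with bounded weights would be of interest.

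## A Proofs in Sections 3 and 4

**Proof of Lemma 3.1.** Put $u=s/\tau$. Since $\log z\le z-1$,
$$\frac{\mathcal L(s)-\mathcal L^*}{\tau}=\mathbb E_x\log\mathbb E_{y'}e^{u(x,y')}-\mathbb E_P[u-\log r]\le\Phi(u).$$
This is (1). If $r>0$, then $dP=r\,dQ$ gives $\Phi(u)=\mathbb E_Q[e^u-r-r(u-\log r)]$. By Taylor's theorem for the exponential at $\log r$, the integrand is at most $\frac12\max(e^u,r)(u-\log r)^2$. This gives (2). ∎

**Proof of Theorem 4.1.** We first recall Schmidt's computation [7] of the $L_2$ error. Complete $(\psi_i)$ to an orthonormal basis using functions in $\ker T$. The coefficient of $\log r(\cdot,y)$ along a basis function $\psi$ is $(T\psi)(y)$. Parseval's identity in $x$, integrated over $y$, gives
$$\mathbb E_Q(s_D-s^*)^2=\tau^2\sum_{i>D}\|T\psi_i\|^2=\tau^2\sum_{i>D}\lambda_i .$$
The hypotheses imply $\log r\in L_1(P)$ and $r>0$ $Q$-almost everywhere. Apply (2) to $s_D$, using $\max(e^{s_D/\tau},r)\le\max(e^{B/\tau},\alpha)$. ∎

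## B Proof of Theorem 5.2

Let $H(t)=\mathbb I\{t\ge0\}$. A *mixed network* is defined like a ReLU network, except that each hidden unit may use either $\sigma$ or the threshold $H$, and the output map may be affine. Composing mixed networks adds their depths. Running them in parallel adds their widths.

The indicator of a box $A=\prod_{j=1}^d[a_j,b_j)$ is a mixed network of depth $2$ and width $2d$:
$$\mathbb I\{z\in A\}=\sigma\Big(1-d+\sum_{j=1}^d\big[H(z_j-a_j)-H(z_j-b_j)\big]\Big).\tag{5}$$

**Lemma B.1.** *Let $f,g$ be mixed networks with $D$ outputs, depths $L_1,L_2\ge1$ and widths $N_1,N_2$. Suppose that $\mathcal X\times\mathcal Y$ is bounded, or that both first hidden layers contain only threshold units. Then*
$$\inf_{s\in\mathcal F_{\mathtt S}(L_1,\,2N_1+1,\,L_2,\,2N_2+1,\,D)}\mathcal L(s)\le\mathcal L(f^\top g).$$

*Proof.* Replace every threshold by the pair of units $H_j(t)=\sigma(jt+1)-\sigma(jt)$. Supply the output biases through one constant unit $\sigma(1)$ in each last hidden layer. This gives scores $s_j$ in the stated class.

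For each fixed $t$, including $t=0$, we have $H_j(t)=H(t)$ for all large $j$. On a fixed input $(x,y)$, the original networks evaluate $H$ at finitely many arguments. Once $H_j=H$ at all of them, the new and original networks agree layer by layer. Hence $s_j\to f^\top g$ pointwise.

Since $0\le H_j\le1$, either hypothesis bounds $s_j$ uniformly in $j$ and $(x,y)$. Dominated convergence, applied to the inner and then the outer expectation, gives $\mathcal L(s_j)\to\mathcal L(f^\top g)$. ∎

**Proof of Theorem 5.2.** Let $u_M$ be $\log r$ clipped to $[-M,M]$. Then $e^{u_M}\le1+r$ and $|u_M|\le|\log r|$, so $\Phi(u_M)\to0$ by dominated convergence. Fix $M$ with $\tau\Phi(u_M)<\epsilon$.

For any finite Borel measure on Euclidean space, finite linear combinations of box indicators are dense in $L_1$. This is the approximation theorem for semirings [4, Theorem 11.4] applied to simple functions. We use it for $P+Q$. Clipping such a step function to $[-M,M]$ gives another step function, no farther from $u_M$. On functions bounded by $M$, the functional $\Phi$ is $e^M$-Lipschitz in $L_1(P+Q)$. So there are boxes $A_i,C_i$ and numbers $c_i$ such that
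$$u(x,y)=\sum_{i=1}^D c_i\,\mathbb I\{x\in A_i\}\,\mathbb I\{y\in C_i\}\quad\text{satisfies}\quad\tau\Phi(u)<\epsilon .$$
By (1), $\mathcal L(\tau u)-\mathcal L^*<\epsilon$. By (5), $\tau u$ is an inner product of mixed networks of depth $2$ whose first layers contain only thresholds. Apply Lemma B.1 and pad the depths to $L_1,L_2$. ∎

## C Proof of Theorem 5.4

We first construct the table.

**Lemma C.1.** *Let $d\ge1$ and $k\ge2$ be integers, and put $n=k^4$ and $q=k^d$. Let $v:[0,1)^d\to[0,1)$ be constant on each $n$-cell. Then some mixed network $G$ of depth at most $8q$ and width $8dq$ satisfies $|G-v|\le1/n$ on $[0,1)^d$.*

*Proof.* For $t\in[0,k^{i+1})$, one layer of width $k$ computes
$$t\bmod k^i=\sigma(t)-k^i\sum_{j=1}^{k-1}H(t-jk^i).\tag{6}$$
Applying this for $i=M-1,\dots,0$ computes $\{t\}$ on $[0,k^M)$ with depth $M$ and width $k$.

*Step 1: compute the address.* Number the $k$-cells $0,\dots,q-1$. Let $a,b,c,\ell$ be the numbers of the cells containing
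$$y,\quad\{ky\},\quad\{k^2y\},\quad\{k^3y\}.$$
They record the first four base-$k$ digits of every coordinate of $y$. So the quadruples $(a,b,c,\ell)$ correspond bijectively to the $n$-cells, and we may write $v(y)=v_{abc\ell}$.

Using (6) with $M=3$ and then (5), five layers of width $8dq$ compute the $4q$ indicators
$$\mathbb I\{a=j\},\quad\mathbb I\{b=j\},\quad\mathbb I\{c=j\},\quad\mathbb I\{\ell=j\}\qquad(0\le j<q).$$

*Step 2: fetch a word.* For each triple $(a,b,c)$, pack $q$ rounded values into the base-$n$ expansion
$$w_{abc}=\sum_{j=0}^{q-1}\lfloor n\,v_{abcj}\rfloor\,n^{-j-1}\in[0,1).$$
With all primed indices running over $0,\dots,q-1$,
$$w_{abc}=\sum_{c'}\sum_{b'}\sigma\Big(\sum_{a'}w_{a'b'c'}\,\mathbb I\{a=a'\}+\mathbb I\{b=b'\}+\mathbb I\{c=c'\}-2\Big).\tag{7}$$
Indeed, the argument of $\sigma$ equals $w_{abc}$ if $(b',c')=(b,c)$, and is negative otherwise.

Each argument is affine in the indicators. We evaluate (7) in $q$ layers, one for each $c'$. A layer holds the $q$ terms with that $c'$, copies of the $4q$ indicators, and the sum of all terms from earlier layers. These numbers are nonnegative, so each takes one ReLU unit, and the width is $5q+1$.

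*Step 3: read a digit.* One layer of width $q$ computes
$$n^\ell w_{abc}=\sum_{\ell'}n^{\ell'}\sigma\big(w_{abc}+\mathbb I\{\ell=\ell'\}-1\big).\tag{8}$$
This number lies in $[0,k^{4q})$. By (6), a further $4q$ layers of width $k$ compute
$$G(y)=\{n^\ell w_{abc}\}=\sum_{j=\ell}^{q-1}\lfloor n\,v_{abcj}\rfloor\,n^{\ell-j-1}.$$
The numbers $G(y)$ and $v_{abc\ell}$ lie in $[0,1)$ and share their first base-$n$ digit, so they differ by at most $1/n$. The total depth is $5+q+1+4q\le8q$, and no layer is wider than $8dq$. ∎

**Proof of Theorem 5.4.** Suppose first that $d_1\le d_2$. Rescale each input coordinate by $t\mapsto(t+R)/(3R)$, an affine map that the first layers absorb. In these coordinates, $\mathcal X\times\mathcal Y\subset[0,1)^{d_1+d_2}$.

Let $k\ge2$ be an integer and $n=k^4$. Let $A_1,\dots,A_{n^{d_1}}$ be the $n$-cells of $[0,1)^{d_1}$. On each $n$-cell $C$ of $[0,1)^{d_2}$, let $h_i$ be constant, equal to any one value of $s^*$ on $(A_i\times C)\cap(\mathcal X\times\mathcal Y)$. If that set is empty, use the value $0$. Assumption 5.3 gives $|h_i|\le B$ and
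$$|h_i(y)-s^*(x,y)|\le B(3R/n)^\beta\qquad(x\in A_i\cap\mathcal X,\ y\in\mathcal Y).$$

Lemma C.1, applied to $(h_i+B)/(3B)$, gives a mixed network $g_i$ with $|g_i-h_i|\le3B/n$. Let $f_i(x)=\mathbb I\{x\in A_i\}$, computed by (5). Run these networks in parallel to form $f=(f_i)$ and $g=(g_i)$. For $x\in A_i$ we have $f(x)^\top g(y)=g_i(y)$. Therefore
$$\sup_{\mathcal X\times\mathcal Y}|f^\top g-s^*|\le\delta:=B(3R/n)^\beta+3B/n\lesssim k^{-4\beta}.$$
For $s=f^\top g$, the weight $\max(e^{s/\tau},r)$ in (2) is thus at most $e^{\delta/\tau}r$. Since $\mathbb E_Qr=1$,
$$\mathcal L(f^\top g)-\mathcal L^*\le\frac{e^{\delta/\tau}\delta^2}{2\tau}\lesssim k^{-8\beta}.$$

By Lemma B.1, the same bound holds for the infimum over ReLU scores with the sizes in the first row below. The second row gives the orders of the sizes in the theorem, in terms of $\kappa=\epsilon^{-1/(8\beta)}$.

| | $D$ | $L_1$ | $N_1$ | $L_2$ | $N_2$ |
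|---|---|---|---|---|---|
| Needed | $k^{4d_1}$ | $2$ | $4d_1k^{4d_1}+1$ | $8k^{d_2}$ | $16d_2k^{4d_1+d_2}+1$ |
| Available | $\kappa^{4d_1}$ | $\kappa^{d_1^2/d_2}$ | $\kappa^{4d_1+d_1^2/d_2}$ | $\kappa^{d_2}$ | $\kappa^{4d_1+d_2}$ |

Take $k=\lfloor\eta\kappa\rfloor$, where $\eta>0$ is small in terms of $d_1,d_2$ and the implied constants in the theorem. For all sufficiently small $\epsilon$, we then have $k\ge2$, and each needed size is at most the available one. The approximation error is $\lesssim k^{-8\beta}\asymp\epsilon$.

If $d_1>d_2$, exchange the roles of $x$ and $y$ in the construction. This gives the same bound on $\sup|f^\top g-s^*|$, hence the same bound on the risk. The size conditions of the theorem are symmetric in the indices $1$ and $2$, so the proof is complete. ∎
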